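# The Price of Exploitation in Low-Rank Subspace Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Restart methods for fine-tuning alternate between choosing a rank-$r$ subspace (exploration) and optimizing inside it (exploitation). We show that more exploitation can increase the number of restarts exponentially, even on least squares with exact gradients and an optimal update of rank $3r$. For GaLore with $K$ gradient steps per subspace and condition number $\kappa$, the worst-case number of restarts to relative error $\varepsilon$, over all dimensions, is $\varepsilon^{-\Theta(\sqrt{\min\{K,\kappa\}})}$ up to a factor $O(\kappa)$. This holds for large $K$ and $\kappa$ and for $e^{-\sqrt K}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. One step per subspace needs only $O(\kappa\varepsilon^{-3})$ restarts. The lower bound for $K=\infty$ also holds when LoRA factors are trained to convergence by gradient flow, from either a full gradient restart or a sufficiently small random initialization. Without a bound on $\kappa$, the $K=\infty$ methods can stay at constant error for a number of restarts proportional to the dimension divided by $r$. A scalar acceptance test restores a dimension-free polynomial rate on smooth convex losses with a low-rank optimal update, for any inner optimizer.

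## 1 Introduction

Fine-tuning starts from pretrained weights $W_0\in\mathbb R^{m\times n}$ and seeks
$$W^*\in\arg\min_W\ \ell(W).$$
Low-rank adaptation (LoRA; Hu et al., 2022) saves memory by restricting $W-W_0$ to rank $r$. It is motivated by evidence that the required update has low intrinsic dimension (Aghajanyan et al., 2020). When its rank exceeds $r$, one can merge a trained adapter into the weights and start another:
$$W_{k+1}=W_k+X_k,\qquad \operatorname{rank}X_k\le r. \tag{1}$$
GaLore (Zhao et al., 2024), ReLoRA (Lialin et al., 2024) and Chain of LoRA (Xia et al., 2024) all have this form.

Lou, Ye and Chen (2025) place such methods in a framework, PESO, based on iterated subspace minimization. A *full gradient restart* explores by selecting the top $r$ singular directions of the gradient. An inner optimizer then exploits that choice for $K$ steps. Two premises motivate the design: a sequence of small subproblems captures low intrinsic dimension, and a good subspace is worth exploiting for many steps. Their guarantees carry a factor $p/r$, where $p=\min\{m,n\}$, and use neither premise. This leaves a basic question.

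> *If the optimal update has rank comparable to $r$, do a few well-solved subproblems find it?*

We prove that they need not, and that exploitation is the cause.

**Contributions.**

**I. Perspective Level.** Exploitation can remove the benefit of low intrinsic dimension. On one normalized least-squares problem with a rank-$3r$ optimal update, a single gradient step per restart gives error at most $3k^{-1/3}$. Running each inner loop to convergence leaves a constant error for $\Omega(p/r)$ restarts (Theorem 4.1). This applies to GaLore and to gradient-flow versions of PESO-LoRA-R and of ReLoRA with small initialization.

**II. Theoretical Level.** We determine the cost of exploitation up to a constant in the exponent and a factor $O(\kappa)$. In the range stated in the abstract, GaLore needs $\varepsilon^{-\Theta(\sqrt{\min\{K,\kappa\}})}$ restarts in the worst case. The lower bound uses least squares (Theorem 4.2). The upper bound holds for all smooth strongly convex losses (Theorem 4.3).

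**III. Algorithmic Level.** A test comparing the length of an adapter with the decrease it achieves gives a rate whose exponent is independent of $K$, $\kappa$ and the inner optimizer (Algorithm 1).

**Related Work.** Analyses of a single LoRA run establish stationarity of the factors (Mu and Klabjan, 2025; Wang et al., 2026). The full-parameter guarantees of He et al. (2024), Malinovsky et al. (2024) and Lou et al. (2025) depend on the ambient dimension. So does the linear rate of Cancès et al. (2011) for greedy rank-one updates. He et al. also show that gradient noise can prevent GaLore from converging. Our examples have no noise.

The closest results come from greedy approximation. On least squares, choosing the globally best $X_k$ in (1) is matching pursuit, and the loss decays as $O(k^{-1/3})$ (DeVore and Temlyakov, 1996). Klusowski and Siegel (2023) found the sharp exponent over general dictionaries. A *weak* greedy algorithm may choose any atom whose correlation is within a factor $t$ of the best. Its worst-case exponent has order $t$ (Temlyakov, 2000; Livshitz and Temlyakov, 2003). That lower bound lets an adversary choose the dictionary and the atoms selected. Here the dictionary is fixed, the selection is made by the algorithm, and the loss has a prescribed condition number.

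Our upper bound adapts the DeVore–Temlyakov argument, and our acceptance test is a per-step analogue of property $\Gamma$ of Ganichev and Kalton (2003). Methods that refit earlier updates attain $O(1/k)$ rates (Shalev-Shwartz et al., 2011), but they do not have the form (1).

The lower bound borrows three devices. Many small projections can rotate a vector with little loss of norm (see Kopecká and Müller, 2014). Our coupling constants come from the optimal over-relaxation relation of Young (1954). Small initialization aligns a factorized flow with the top singular directions (Li et al., 2021).

## 2 Restart Schemes From Subspace Minimization

### 2.1 Exploration and Exploitation

We call one step of (1) a *cycle*. Let $G_k=\nabla\ell(W_k)$, let $P_r$ denote a rank-$r$ truncated SVD, and write $-P_r(G_k)=U\Lambda V^\top$. Let $L$ be a Lipschitz bound for $\nabla\ell$. We study three ways to produce $X_k$.

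- **GaLore($K$).** Start at $X=0$ and repeat $X\leftarrow X-L^{-1}UU^\top\nabla\ell(W_k+X)$ a total of $K$ times. GaLore($\infty$) minimizes $\ell(W_k+X)$ exactly over $X\in\{UY:Y\in\mathbb R^{r\times n}\}$.
- **PESO-LoRA-R($\infty$).** Start at $A=U(\Lambda/L)^{1/2}$ and $B=(\Lambda/L)^{1/2}V^\top$. Run gradient flow on $\ell(W_k+AB)$ and set $X_k=AB$ at a limit point.
- **ReLoRA($\infty$).** Run the same flow from $A=0$ and a fresh $B$ with independent $N(0,\sigma^2)$ entries.

We call the three schemes with $K=\infty$ *completed*. **Every lower bound stated for ReLoRA holds with probability tending to one as $\sigma\to0$, with the instance fixed.**

### 2.2 Comparison of the Schemes

Put $\Delta_k=\ell(W_k)-\ell(W^*)$ and $N(\varepsilon)=\min\{k:\Delta_k\le\varepsilon\Delta_0\}$. Thus $N$ counts restarts and treats inner steps as free. A *least-squares loss* has the form $\frac12\|\mathcal A(W-W^*)\|^2$ with $\mathcal A$ linear.

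**Table 1.** Worst-case restarts over all dimensions, for least squares with condition number at most $\kappa$ and an optimal update of rank $3r$. Lower bounds hold in the range of Theorem 4.2. The $\Theta$ entries omit a factor $O(\kappa)$.

| Cycle | $N(\varepsilon)$ | Source |
|---|---|---|
| GaLore(1) | $O(\kappa\varepsilon^{-3})$ | Theorem 4.3 |
| GaLore($K$) | $\varepsilon^{-\Theta(\sqrt{\min\{K,\kappa\}})}$ | Theorems 4.2, 4.3 |
| PESO-LoRA-R($\infty$) | $\varepsilon^{-\Theta(\sqrt\kappa)}$ | Theorems 4.2, 4.3 |
| ReLoRA($\infty$) | at least $\varepsilon^{-c\sqrt\kappa}$ | Theorem 4.2 |
| Globally best rank-$r$ update | $O(\kappa^3\varepsilon^{-3})$ | DeVore and Temlyakov (1996) |
| Algorithm 1 | $O(\kappa\varepsilon^{-1-\Gamma})$ | Theorem 4.3 |

Both a single step and a global solve have polynomial complexity. The exponential cost belongs to the local solvers between them.

## 3 Guarded Restart: A Safeguard for Exploitation

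For a candidate update $X$, write
$$\gamma_k=\|P_r(G_k)\|_F,\qquad D_k(X)=\ell(W_k)-\ell(W_k+X).$$
We call $X$ *$\Gamma$-guarded* if it has rank at most $r$ and
$$D_k(X)\ge\frac{\gamma_k^2}{2L},\qquad \gamma_k\|X\|_F\le\Gamma D_k(X). \tag{2}$$
The first condition is the usual sufficient decrease. The second rejects long updates that achieve little. By the descent lemma, the restart step $X=-P_r(G_k)/L$ is $2$-guarded.

**Algorithm 1 (Guarded restart).** Given $\Gamma\ge2$ and any inner optimizer, repeat:

1. Compute $-P_r(G_k)=U\Lambda V^\top$. Set $A=U(\Lambda/L)^{1/2}$ and $B=(\Lambda/L)^{1/2}V^\top$.
2. Run the inner optimizer on $\ell(W_k+AB)$ for any finite number of steps.
3. Among the iterates satisfying (2), including the initial one, merge the one with the smallest loss.

The test uses loss values and $\|AB\|_F^2=\operatorname{tr}(A^\top ABB^\top)$. It requires storing one additional adapter.

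## 4 Convergence Analysis

**Assumption 1.** The loss is convex, has an $L$-Lipschitz gradient in the Frobenius norm, and has a minimizer with $1\le\operatorname{rank}(W^*-W_0)\le s$.

**Assumption 2.** The loss is $\mu$-strongly convex. We write $\kappa=L/\mu$ and $H=\min\{K,\kappa\}$.

Throughout, $c$, $C$ and $\varepsilon_0$ denote positive absolute constants.

**Theorem 4.1 (Completed cycles can stall).** *For every $r\ge1$ and all $m,n$ with $p\ge Cr$, there is a least-squares loss with positive definite Hessian such that*
$$L=1,\qquad \operatorname{rank}(W^*-W_0)=3r,\qquad \|W^*-W_0\|_F=1,$$
*and all three completed schemes satisfy $\Delta_k\ge c$ for every $k\le cp/r$. On the same loss, GaLore(1) satisfies $\Delta_k\le3k^{-1/3}$ for every $k\ge1$.*

**Theorem 4.2 (Lower bound).** *Let $K\in\mathbb N\cup\{\infty\}$ and $\kappa<\infty$ satisfy $H\ge C$, and let $p\ge Cr$. Let $0<\varepsilon\le\varepsilon_0$, with $\varepsilon\ge e^{-\sqrt K}$ if $K$ is finite. There is a least-squares loss satisfying Assumptions 1 and 2 with $s=3r$ on which GaLore($K$) has*
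$$N(\varepsilon)\ \ge\ \min\Big\{\varepsilon^{-c\sqrt H},\ \frac{cp}{r}\Big\}.$$
*For $K=\infty$, one loss gives this bound for all three completed schemes.*

**Theorem 4.3 (Upper bound).** *Suppose Assumption 1 holds, and let $R^2=\lceil s/r\rceil\|W^*-W_0\|_F^2$.*

*(a) If every update is $\Gamma$-guarded, then*
$$\Delta_k\le\Delta_0\Big(1+\frac{k\Delta_0}{2LR^2}\Big)^{-1/(1+2\Gamma)}.$$
*For least squares, $1+2\Gamma$ can be replaced by $1+\Gamma$. Under Assumption 2, $2LR^2/\Delta_0\le4\kappa\lceil s/r\rceil$.*

*(b) Under Assumption 2, for $0<\varepsilon<1$, GaLore($K$) and PESO-LoRA-R($\infty$) satisfy*
$$N(\varepsilon)\le\Big\lceil\kappa\min\Big\{4\lceil s/r\rceil\,\varepsilon^{-7\sqrt H},\ \frac pr\log\frac1\varepsilon\Big\}\Big\rceil .$$

Taking $\varepsilon=\varepsilon_0$ gives a separation at a polylogarithmic condition number.

**Corollary 4.4.** *For $p/r$ sufficiently large, there are $K=\kappa=O(\log^2(p/r))$ and a least-squares problem with $s=3r$ on which GaLore($K$) needs $\Omega(p/r)$ restarts to reach relative error $\varepsilon_0$. GaLore(1) needs only $O(\log^2(p/r))$.*

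**Remark (the mechanism).** The hard instance consists of blocks, each with a *stiff* entry of curvature $1$ and a *soft* entry of small curvature. Exploration responds mainly to the stiff entries, while exploitation mainly moves the soft ones. Moving a soft entry creates a large gradient at the stiff entry of the next block, which forces the next choice of subspace.

The blocks are grouped into levels whose sizes grow by a factor $3/2$. A sweep through a level acts on the residual almost as a reflection. Two sweeps transfer the whole error to the next level, and at large levels they remove only a fraction $O(H^{-1/2})$ of the loss. The rank of $W_k-W^*$ therefore grows geometrically from level to level while the loss barely changes.

Appendices A–C prove the lower bounds, and Appendix D proves Theorem 4.3.

## 5 Conclusions and Limitations

Low intrinsic rank gives restart methods a dimension-free polynomial rate when the length of each update is controlled by its decrease. Longer inner loops weaken this control, and least-squares problems attain the resulting exponent up to a constant factor.

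These are worst-case results with exact gradients. The constants are not optimized, so they do not predict behavior at a particular practical $K$. The finite-$K$ law concerns gradient steps in a fixed subspace, and the LoRA lower bounds concern converged inner loops. We do not analyze optimizer states carried across restarts or smoothing of subspaces, and we have not tested Algorithm 1 experimentally. The sharp constant in the exponent remains open, as does the range $\varepsilon<e^{-\sqrt K}$ for finite $K$.

## References

- P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55, 2006.
- A. Aghajanyan, L. Zettlemoyer and S. Gupta. Intrinsic dimensionality explains the effectiveness of language model fine-tuning. arXiv:2012.13255, 2020.
- E. Cancès, V. Ehrlacher and T. Lelièvre. Convergence of a greedy algorithm for high-dimensional convex nonlinear problems. *Math. Models Methods Appl. Sci.* 21, 2011.
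- R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.* 5, 1996.
- M. Ganichev and N. Kalton. Convergence of the weak dual greedy algorithm in $L_p$-spaces. *J. Approx. Theory* 124, 2003.
- Y. He et al. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289, 2024.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- J. Klusowski and J. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
- E. Kopecká and V. Müller. A product of three projections. *Studia Math.* 223, 2014.
- Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. *ICLR*, 2021.
- V. Lialin et al. ReLoRA: High-rank training through low-rank updates. *ICLR*, 2024.
- E. Livshitz and V. Temlyakov. Two lower estimates in greedy approximation. *Constr. Approx.* 19, 2003.
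- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- Y. Lou, Z. Ye and M. Chen. Parameter-efficient subspace optimization for LLM fine-tuning. arXiv:2512.02216, 2025.
- G. Malinovsky et al. Randomized asymmetric chain of LoRA. arXiv:2410.08305, 2024.
- S. Mu and D. Klabjan. On the convergence rate of LoRA gradient descent. arXiv:2512.18248, 2025.
- S. Shalev-Shwartz, A. Gonen and O. Shamir. Large-scale convex minimization with a low-rank constraint. *ICML*, 2011.
- V. Temlyakov. Weak greedy algorithms. *Adv. Comput. Math.* 12, 2000.
- R. Wang, C. Liu and J. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
- W. Xia, C. Qin and E. Hazan. Chain of LoRA. arXiv:2401.04151, 2024.
- D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. AMS* 76, 1954.
- J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

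## Appendix A: A Hard Quadratic

We construct a quadratic form $F$ whose variables come in blocks of two. Repeatedly minimizing over the block with the largest gradient will follow a prescribed slow path.

### A.1 Construction

Fix $\theta\in(0,1/25]$, $q\in\{1,9/10\}$ and an integer $J\ge2$. All constants, including those implied by $\asymp$, are independent of these choices. We use small absolute constants $\delta_1,\delta_2,\delta_3$, chosen in this order. The proofs of Lemmas A.1 and A.2 display the dependence on them wherever a choice is made.

**Scales.** For $l\ge0$, set
$$d_l=\lceil3(3/2)^l\rceil,\qquad \theta_l=\theta q^l,\qquad \zeta_l=\cos(\pi/d_l)\,e^{(\mathrm i\pi-\theta_l)/d_l},$$
$$\rho_l=|\zeta_l|^{d_l},\qquad \omega_l=1+\rho_l,\qquad \chi_l=\sqrt{\frac{\rho_l}{\omega_l\omega_{l+1}}},\qquad \lambda_0=1,\quad \lambda_{l+1}=\omega_{l+1}\chi_l\lambda_l .$$
Then $\zeta_l^{d_l}=-\rho_l$. The sequence $\rho_l$ is nondecreasing and lies in $[1/10,1)$, so $\chi_l\le1/2$. Since $\sum_l1/d_l<\infty$,
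$$\lambda_l^2=\frac{\omega_l}{\omega_0}\prod_{i<l}\rho_i\asymp\exp\Big(-\sum_{i<l}\theta_i\Big). \tag{3}$$
Define $w_l=\theta_l(2/3)^l\exp(-\sum_{i<l}\theta_i)$ and $w_{-1}=0$. For $l\ge0$,
$$w_l\asymp\theta_l\lambda_l^2/d_l,\qquad 3/2\le w_l/w_{l+1}\le7/4. \tag{4}$$

**Planes.** Take an orthonormal family $\{o_l,u'_l:0\le l\le J\}$. Define unit vectors
$$u_0=o_0,\qquad u_{l+1}=-\chi_lu_l+\sqrt{1-\chi_l^2}\,o_{l+1},$$
and planes $\Pi_l=\operatorname{span}(u_l,u'_l)$. We have $\langle u_l,u_{l+1}\rangle=-\chi_l$ and $|\langle u_l,u_i\rangle|\le2^{-|l-i|}$.

The recursion says that $[u_0,\dots,u_J](I+E)$ has orthogonal columns with lengths in $[\sqrt3/2,1]$, where $E$ is a weighted shift of norm at most $1/2$. Consequently,
$$\tfrac13\sum_l\|y_l\|^2\le\Big\|\sum_ly_l\Big\|^2\le4\sum_l\|y_l\|^2\qquad(y_l\in\Pi_l). \tag{5}$$
Map $\mathbb C$ onto $\Pi_l$ by $\iota_l(z)=(\lambda_l/\omega_l)\big((\operatorname{Re}z)u_l+(\operatorname{Im}z)u'_l\big)$. For $1\le j\le d_l$, let $v_{l,j}=\iota_l(\zeta_l^{j-1}-\zeta_l^j)$. Then
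$$\sum_jv_{l,j}=\lambda_lu_l,\qquad \|v_{l,j}\|\le C\lambda_l/d_l. \tag{6}$$

**Variables.** Level $l\in\{0,\dots,J\}$ consists of the blocks $(l,j)$, $1\le j\le d_l$. Each block has a stiff variable $a_{l,j}$ and a soft variable $t_{l,j}$. Let $t_l=(t_{l,j})_j$, with mean $\bar t_l$. Write $z_l=t_{l,d_l}$, with $z_{-1}=z_{J+1}=0$, and put
$$y=\sum_{l,j}t_{l,j}v_{l,j},\qquad \psi_l=2z_{l-1}+z_l-z_{l+1}-a_{l,1}.$$

**Weights.** Define
$$\bar\beta_{l,j}=\frac{\lambda_l^2}{\omega_l^2}|\zeta_l|^{2j}\big(e^{\theta_l/d_l}-1\big)-\delta_1w_l\Big(1-\frac j{d_l}\Big)-\mathbf 1_{\{j=d_l\}}\delta_2(w_l+2w_{l+1}). \tag{7}$$
The first term is comparable to $w_l$. Thus $\bar\beta_{l,j}\asymp w_l$ uniformly for small $\delta_1,\delta_2$. We call weights $\beta_{l,j}\in[\bar\beta_{l,j}/2,\bar\beta_{l,j}]$ *admissible*.

**The quadratic form.** For admissible weights, and with $\nu_l=2\delta_2(w_{l-1}+w_{l+1})$, let
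$$F_0=\tfrac12\|y\|^2+\tfrac{\delta_1}2\sum_{l,j}w_l(t_{l,j}-\bar t_l)^2,$$
$$F=F_0+\frac12\sum_{l=0}^J\Big[\delta_2w_l\psi_l^2+\sum_{j<d_l}\beta_{l,j}(t_{l,j}-a_{l,j+1})^2+\beta_{l,d_l}(z_l-z_{l+1})^2-\nu_lz_l^2\Big]. \tag{8}$$
The $\psi_l$ terms decide which level is swept next. The sum over $j<d_l$ fixes the order within a level. The last two terms balance the final step of each sweep. The two variables of a single block have no cross term.

Norms, gradients and Hessians refer to the rescaled coordinates $x=(\hat a,\hat t)$, where
$$\hat a_{l,1}=\sqrt{\delta_2w_l}\,a_{l,1},\qquad \hat a_{l,j}=\sqrt{\beta_{l,j-1}}\,a_{l,j}\ \ (j\ge2),\qquad \hat t_{l,j}=\frac{\sqrt{w_l}}{\delta_3\theta_l}\,t_{l,j}. \tag{9}$$
Every stiff coordinate then has curvature exactly $1$.

**Lemma A.1 (Conditioning).** *For all admissible weights, $F\ge\frac14\|y\|^2$ and*
$$c\Big(\|\hat a\|^2+\sum_l\theta_l^2\|\hat t_l\|^2\Big)\le F\le\|\hat a\|^2+\tfrac12\|\hat t\|^2.$$
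*In particular $0\prec\nabla^2F\preceq2I$, and $\nabla^2F\succeq c\theta^2I$ when $q=1$.*

*Proof.* Let $S=\sum_lw_l\|t_l\|^2$, $y_l=\sum_jt_{l,j}v_{l,j}$ and $t'_l=t_l-\bar t_l\mathbf 1$. By (6) and Cauchy–Schwarz,
$$\|y_l-\bar t_l\lambda_lu_l\|^2\le C\lambda_l^2\|t'_l\|^2/d_l.$$
Since $\|t_l\|^2=d_l\bar t_l^2+\|t'_l\|^2$, equation (4) gives
$$w_l\|t_l\|^2\le C\big(\theta_l\|y_l\|^2+w_l\|t'_l\|^2\big).$$
Together with (5), this shows $F_0\ge c\delta_1S$. As $\nu_l\le5\delta_2w_l$, we can choose $\delta_2$ so that the negative terms of (8) total at most $F_0/2$ in magnitude.

The terms containing stiff variables equal $\frac12\|\hat a-\Phi t\|^2$ for a linear map $\Phi$ with $\|\Phi t\|^2\le CS$. Hence
$$F\ge\tfrac12F_0+\tfrac12\|\hat a-\Phi t\|^2\ge c\delta_1(S+\|\hat a\|^2).$$
Both lower bounds follow, because $S=\delta_3^2\sum_l\theta_l^2\|\hat t_l\|^2$.

For the upper bound, (4)–(6) give $F_0\le C\sum_l(w_l/\theta_l)\|t_l\|^2$. Therefore $F\le\|\hat a\|^2+C\delta_3^2\sum_l\theta_l\|\hat t_l\|^2$, and it suffices to take $\delta_3$ small. ∎

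### A.2 The Slow Path

A block is *off* if $(a,t)=(0,0)$. It is *on* if $(a,t)=(2,1)$ for $j=1$, or $(a,t)=(1,1)$ for $j\ge2$. We write $\{l\}$ and $\{l,l+1\}$ for the states in which the blocks of the listed levels are on and all others are off.

The path starts at $x_0=\{0\}$ and switches one block per step. *Phase $l$*, for $0\le l\le J-2$, consists of two sweeps, each in increasing order of $j$:
$$\{l\}\ \xrightarrow{\ \text{switch on level }l+1\ }\ \{l,l+1\}\ \xrightarrow{\ \text{switch off level }l\ }\ \{l+1\}.$$
Let $b_k$ be the block switched between $x_k$ and $x_{k+1}$. For $1\le l\le J-1$, the path reaches $\{l\}$ at time
$$k_l=\sum_{i<l}(d_i+d_{i+1}),\qquad (3/2)^{l+1}\le k_l\le C(3/2)^l. \tag{10}$$
At that time $y=\lambda_lu_l$. Lemma A.1 and (8) give
$$F(x_{k_l})\ge\lambda_l^2/4,\qquad F(x_0)\le C. \tag{11}$$

Direct substitution gives the following values between sweeps. All other $\psi_i$ vanish, and indices outside $\{0,\dots,J\}$ are ignored.

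| State | $\psi_{l-1}$ | $\psi_l$ | $\psi_{l+1}$ | $\psi_{l+2}$ |
|---|---|---|---|---|
| $\{l\}$ | $-1$ | $-1$ | $2$ | $0$ |
| $\{l,l+1\}$ | $-1$ | $-2$ | $1$ | $2$ |

Write $\nabla_bF\in\mathbb R^2$ for the gradient in block $b$.

**Lemma A.2 (Exploration follows the path).** *For all admissible weights and every step $k$ in phase $l$,*
$$\|\nabla_{b_k}F(x_k)\|\ge\max_{b\ne b_k}\|\nabla_bF(x_k)\|+c\sqrt{w_l}, \tag{12}$$
$$\|x_{k+1}-x_k\|\ge4\max_b\|\nabla_bF(x_{k+1})\|. \tag{13}$$

*Proof.* **Soft derivatives.** During phase $l$, including its endpoints, $y=y_l+y_{l+1}$ and both summands have norm at most $C\lambda_l$. Thus
$$|\langle y,v_{i,j}\rangle|\le C2^{-|i-l|}\lambda_l\lambda_i/d_i.$$
After the rescaling (9), this contributes at most
$$C\delta_32^{-|i-l|}\lambda_l\sqrt{\theta_i/d_i}\le C\delta_3\sqrt{w_l}$$
to the derivative in $\hat t_{i,j}$. Here we used $\theta_i/d_i\le C(5/3)^{|i-l|}\theta_l/d_l$.

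The other contributions to $\partial F/\partial t_{i,j}$ vanish unless $|i-l|\le3$, and are then $O(w_l)$. Every soft derivative is therefore at most $C\delta_3\sqrt{w_l}$ in the rescaled coordinates.

**Stiff derivatives between sweeps.** The only nonzero ones are those in $\hat a_{i,1}$, of magnitude $\sqrt{\delta_2w_i}\,|\psi_i|$. By the table and (4), the largest belongs to block $(l+1,1)$ at state $\{l\}$, and to block $(l,1)$ at state $\{l,l+1\}$. In both cases this block is $b_k$, and every other stiff derivative is at most $7/8$ of it in magnitude.

**Stiff derivatives within a sweep.** Suppose that $j$ blocks of level $i$ have been switched, with $1\le j<d_i$. Among all the differences $t_{i',j'}-a_{i',j'+1}$, only $t_{i,j}-a_{i,j+1}=\pm1$ is nonzero. It gives the block $b_k=(i,j+1)$ a stiff derivative of magnitude $\sqrt{\beta_{i,j}}\asymp\sqrt{w_l}$.

Since the start of the sweep, $\psi_i$ has become zero and no other $\psi$ has changed. All other stiff derivatives are thus at most $C\sqrt{\delta_2w_l}$. For small $\delta_2$, the ratio is again at most $7/8$.

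In every case, the leading stiff derivative lies between $c\sqrt{\delta_2w_l}$ and $C\sqrt{w_l}$. Taking $\delta_3$ small proves (12). Finally, all block gradients at $x_{k+1}$ are at most $C\sqrt{w_l}$, while the soft coordinate moves by at least $\sqrt{w_{l+1}}/(\delta_3\theta)$. This gives (13) for small $\delta_3$. ∎

The constants $\delta_1,\delta_2,\delta_3$ are now fixed.

**Lemma A.3 (Exploitation follows the path).**

*(a) If $\beta=\bar\beta$, minimizing $F$ over block $b_k$ from $x_k$ gives $x_{k+1}$.*

*(b) If $q=1$ and $K\theta^2\ge C$, there are admissible weights with the following property. From $x_k$, taking $K$ gradient steps of size $1/2$ in block $b_k$ gives $x_{k+1}$, apart from an error of at most $C\sqrt\theta\,2^{-K}$ in the stiff coordinate of that block.*

*Proof.* Let $b_k=(l,j)$. Its stiff derivative vanishes at $x_{k+1}$. For $j\ge2$ this holds because $a_{l,j}=t_{l,j-1}$. For $j=1$, the quantity $2z_{l-1}+z_l-z_{l+1}$ equals $2$ when the block is switched on and $0$ when it is switched off.

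We claim that
$$\frac{\partial F}{\partial t_{l,j}}(x_{k+1})=\pm(\beta_{l,j}-\bar\beta_{l,j}), \tag{14}$$
with the upper sign for switching on.

Before level $l$ is switched on, the projection of $y$ onto $\Pi_l$ is
$$-\chi_{l-1}\lambda_{l-1}u_l=-\iota_l(1).$$
Before it is switched off, the projection is
$$(\lambda_l-\chi_l\lambda_{l+1})u_l=\lambda_l(1-\rho_l/\omega_l)u_l=\iota_l(1).$$
After $j$ switches, it is therefore $\mp\iota_l(\zeta_l^j)$. Since $\operatorname{Re}\zeta_l^{-1}=e^{\theta_l/d_l}$,
$$\langle y,v_{l,j}\rangle=\mp\frac{\lambda_l^2}{\omega_l^2}|\zeta_l|^{2j}\big(e^{\theta_l/d_l}-1\big).$$
The second term of $F_0$ contributes $\pm\delta_1w_l(1-j/d_l)$. The term with weight $\beta_{l,j}$ contributes $\pm\beta_{l,j}$. This proves (14) for $j<d_l$.

For $j=d_l$, the state $x_{k+1}$ is $\{l-1,l\}$ or $\{l+1\}$. In both, $z_{l-1}=z_l$, so the term with weight $\beta_{l-1,d_{l-1}}$ contributes zero. The remaining contribution is
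$$\delta_2(2w_{l+1}\psi_{l+1}+w_l\psi_l-w_{l-1}\psi_{l-1})-\nu_lz_l.$$
At $\{l-1,l\}$ it equals
$$\delta_2(4w_{l+1}+w_l+2w_{l-1})-\nu_l=\delta_2(w_l+2w_{l+1}).$$
At $\{l+1\}$ it equals $-\delta_2(w_l+2w_{l+1})$. This proves (14), and (a) follows from strict convexity.

For (b), the two coordinates of the block evolve independently. The stiff coordinate halves its distance to the target at each step. That distance is initially at most $C\sqrt{w_l}\le C\sqrt\theta$.

For the soft coordinate, let $h=\partial^2F/\partial t_{l,j}^2$. Its rescaled curvature is $\hat h=\delta_3^2\theta^2h/w_l$, which lies in $(0,1]$ by Lemma A.1. The $K$ steps multiply its derivative by $\xi=(1-\hat h/2)^K$. By (14), the derivative before the switch is $\pm(\beta_{l,j}-\bar\beta_{l,j}-h)$. So in either sweep, the steps land exactly on the prescribed value if
$$\bar\beta_{l,j}-\beta_{l,j}=\frac{h}{\xi^{-1}-1}. \tag{15}$$
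Since $\xi^{-1}\ge1+K\hat h/2$, the right side is positive and at most $2w_l/(K\delta_3^2\theta^2)$. This is at most $\bar\beta_{l,j}/2$ when $K\theta^2\ge C$.

The curvature $h$ depends continuously on $\beta_{l,j}$. The only other weight it can involve belongs to level $l-1$. Proceeding in increasing order of $l$, the intermediate value theorem gives admissible solutions of all the equations (15). ∎

## Appendix B: From Blocks to Low-Rank Updates

Let $M=\sum_{l\le J}d_l\le C(3/2)^J$ be the number of blocks, and suppose $p\ge2rM$. Let $\mathcal X(x)\in\mathbb R^{M\times2M}$ be block diagonal, with the $1\times2$ blocks $(\hat a_b,\hat t_b)$. Define
$$\mathcal E(x)=\mathcal X(x)\otimes I_r,$$
padded with zeros to size $m\times n$. Each coordinate $i$ of $x$ occupies an $r\times r$ *cell*. Each block has its own $r$ rows and $2r$ columns.

For $Z=W-W^*$, let $Z_i$ be its cells, and let $Z_{\rm out}$ collect all other entries. With $Q=\nabla^2F$, define
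$$\ell(W)=\frac12\sum_{i,i'}Q_{ii'}\langle Z_i,Z_{i'}\rangle+\frac12\|Z_{\rm out}\|_F^2,\qquad W^*=W_0-\mathcal E(x_0). \tag{16}$$
The eigenvalues of its Hessian are those of $Q$, together with $1$. Thus $\ell$ is a least-squares loss, and we can take $L=2$. Level $0$ has three blocks, so $\operatorname{rank}(W^*-W_0)=3r$. At $W=W^*+\mathcal E(x)$,
$$\ell(W)=rF(x),\qquad \nabla\ell(W)=\mathcal E(\nabla F(x)).$$

**Lemma B.1 (GaLore).** *Suppose $b$ is the unique block maximizing $\|\nabla_bF(x)\|$. From $W^*+\mathcal E(x)$, GaLore($K$) performs $K$ gradient steps of size $1/2$ on $F$ in block $b$. GaLore($\infty$) minimizes $F$ over that block.*

*Proof.* The nonzero singular values of the gradient are the nonzero block norms, each repeated $r$ times. Hence $UU^\top$ projects onto the rows of block $b$. Applied to $\mathcal E(g)$, it retains exactly block $b$ of $g$. This proves the first claim.

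At the block minimizer, the gradient of $\ell$ vanishes on those rows. By strict convexity, this point is the unique minimizer in the GaLore subspace. ∎

For the factorized schemes we use three standard facts about a real-analytic function. Bounded gradient-flow trajectories converge to critical points, and all critical points sufficiently close to a given one have the same value (Łojasiewicz, 1984). Local minimizers are Lyapunov stable under the flow (Absil and Kurdyka, 2006).

**Lemma B.2 (LoRA).** *Let $\beta=\bar\beta$ and $W=W^*+\mathcal E(x_k)$, where $k<k_{J-1}$. A cycle of PESO-LoRA-R($\infty$) returns $X^\circ=\mathcal E(x_{k+1}-x_k)$. A cycle of ReLoRA($\infty$) returns $X^\circ$ with probability tending to one as $\sigma\to0$.*

*Proof.* Put $b=b_k$. For $\eta\in\mathbb R^2$, let $\varphi(\eta)$ be the value of $F$ after adding $\eta$ to block $b$ of $x_k$. Write $-\nabla\varphi(0)=\gamma g$ with $\|g\|=1$.

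**Step 1: invariant subspaces.** Fix orthogonal $r\times r$ matrices $O,O'$. Let $\mathcal V$ consist of the factor pairs supported on the rows and columns of block $b$ whose nonzero parts are
$$A=O\operatorname{diag}(\alpha_i)O'^\top,\qquad B=O'\big[\operatorname{diag}(\eta_{i,1})O^\top,\ \operatorname{diag}(\eta_{i,2})O^\top\big].$$
For such a pair, all cells of $W+AB-W^*$ and of the gradient are diagonal in the basis $O$. So $\mathcal V$ is invariant, and the flow on it splits into $r$ copies of gradient flow on $\varphi(\alpha\eta)$, with $(\alpha,\eta)\in\mathbb R\times\mathbb R^2$.

Each copy conserves $\alpha^2-\|\eta\|^2$ and has bounded product $\alpha\eta$. It is therefore bounded and converges. If it starts with $\varphi(\alpha\eta)<\varphi(0)$, its limit has $\alpha\ne0$, and stationarity in $\eta$ gives $\nabla\varphi(\alpha\eta)=0$. By Lemma A.3(a), $AB\to X^\circ$ whenever all $r$ copies start below $\varphi(0)$.

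By (12), the full gradient restart lies in such a subspace, with $\alpha_i\eta_i=-\nabla\varphi(0)/L$ for every $i$. This proves the first claim.

**Step 2: $X^\circ$ is a strict local minimizer among matrices of rank at most $r$.** Split the rows and columns into those of block $b$ and the rest. If $X$ has rank at most $r$ and is close to $X^\circ$, then $X_{11}$ has full row rank and $X_{22}=X_{21}X_{11}^\dagger X_{12}$.

The gradient $G^+=\nabla\ell(W+X^\circ)$ is supported in the $(2,2)$ part. By (13), the smallest singular value of $X_{11}^\circ$ is at least $4\|G^+\|_{\rm op}$. For $X$ close enough to $X^\circ$, it follows that
$$|\langle G^+,X-X^\circ\rangle|\le\|G^+\|_{\rm op}\|X_{11}^\dagger\|_{\rm op}\|X_{21}\|_F\|X_{12}\|_F\le\tfrac14\big(\|X_{21}\|_F^2+\|X_{12}\|_F^2\big).$$
The $(1,2)$ and $(2,1)$ parts contain no cells. By (16), the quadratic term in the expansion of $\ell$ at $W+X^\circ$ is at least twice the right side. It is also positive for $X\ne X^\circ$. Thus $\ell(W+X)>\ell(W+X^\circ)$ for such $X$.

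Every factorization of $X^\circ$ is consequently a local minimizer of $\ell(W+AB)$. By the cited facts, trajectories starting near it converge to nearby points of the same value. Those points have product $X^\circ$. By continuous dependence on initial data, the set $\mathcal O$ of pairs whose flow converges to a factorization of $X^\circ$ is open.

**Step 3: small random initialization.** In this step, constants may depend on the instance and on the draw $\Xi$ below. For $Y=(A,B)$, the flow is
$$\dot Y=\mathcal LY+\mathcal C(Y),$$
where $\mathcal L$ is symmetric and $\mathcal C$ is homogeneous cubic. By (12), the top eigenvalue of $\mathcal L$ is $\gamma$. Its eigenspace consists of the pairs supported on block $b$ with nonzero parts
$$A=T,\qquad B=[g_1T^\top,\ g_2T^\top],\qquad T\in\mathbb R^{r\times r}.$$
Let $\mathcal P$ project onto this eigenspace, and let $\gamma'>0$ be the gap to the next eigenvalue.

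Write the initialization as $\sigma\Xi$. The matrix $T$ associated with $\mathcal P\Xi$ has independent Gaussian entries and is almost surely invertible. Fix such a draw, and use an SVD $T=O\operatorname{diag}(s_i)O'^\top$ to define $\mathcal V$. Then $\mathcal P\Xi\in\mathcal V$, with $\alpha_i=s_i>0$ and $\eta_i=s_ig$.

Let $Y$ and $Y'$ be the trajectories from $\sigma\Xi$ and $\sigma\mathcal P\Xi$. Fix a small $\varrho>0$, and let $\tau_\sigma=\gamma^{-1}\log(\varrho/\sigma)$. We have $\|e^{\tau\mathcal L}\|=e^{\gamma\tau}$ and $\|\mathcal C(Y)\|\le C\|Y\|^3$. Variation of constants and a continuity argument give
$$\|Y(\tau)\|,\ \|Y'(\tau)\|\le2\|\Xi\|\sigma e^{\gamma\tau}\quad(\tau\le\tau_\sigma),\qquad \|Y'(\tau_\sigma)-\varrho\mathcal P\Xi\|\le C\varrho^3.$$
The map $\mathcal C$ has Lipschitz constant $O(\varrho_1^2)$ on a ball of radius $\varrho_1$. Hence $f(\tau)=\|Y(\tau)-Y'(\tau)\|/(\sigma e^{\gamma\tau})$ satisfies
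$$f(\tau)\le Ce^{-\gamma'\tau}+C\varrho^2\int_0^\tau e^{-2\gamma(\tau_\sigma-u)}f(u)\,du.$$
Gronwall's inequality yields
$$f(\tau_\sigma)\le Ce^{-\gamma'\tau_\sigma}+C\int_0^{\tau_\sigma}e^{-2\gamma(\tau_\sigma-u)-\gamma'u}\,du\longrightarrow0\qquad(\sigma\to0).$$

The points $Y(\tau_\sigma)$ are bounded. Each of their accumulation points lies in $\mathcal V$, within $C\varrho^3$ of $\varrho\mathcal P\Xi$. At such a point, for small $\varrho$,
$$\varphi(\alpha_i\eta_i)=\varphi(0)-\gamma s_i^2\varrho^2+O(\varrho^4)<\varphi(0)\quad\text{for every }i.$$
By Step 1, all accumulation points belong to the open set $\mathcal O$. Thus $\sigma\Xi\in\mathcal O$ for all sufficiently small $\sigma$. This holds for almost every $\Xi$, and dominated convergence proves the second claim. ∎

## Appendix C: Proofs of Theorems 4.1 and 4.2

Take $\beta=\bar\beta$. By Lemmas A.2, A.3(a), B.1 and B.2, all three completed schemes satisfy
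$$W_k=W^*+\mathcal E(x_k)\qquad(0\le k\le k_{J-1}). \tag{17}$$
For ReLoRA, this uses a union bound over finitely many cycles. In all schemes considered, the loss is nonincreasing from one cycle to the next.

**Proof of Theorem 4.1.** Take $\theta=1/25$ and $q=9/10$. Let $J$ be the largest integer for which $2rM\le p$. For $p\ge Cr$, we have $J\ge2$ and $k_{J-1}\ge cp/r$ by (10).

Since $\sum_l\theta_l<\infty$, equation (3) gives $\lambda_l\asymp1$. By (11), (17) and monotonicity, $\ell(W_k)\ge cr$ for all $k\le k_{J-1}$. Equation (9) gives
$$\|W^*-W_0\|_F^2=r\|x_0\|^2\le Cr.$$

Now halve the Hessian and rescale $W^*-W_0$ to unit norm. The schemes are equivariant under these changes, up to rescaling the flow time and $\sigma$. This proves the lower bound.

The bound for GaLore(1) follows from the least-squares case of Theorem 4.3(a), with $\Gamma=2$, $R^2=3$ and $\Delta_0\le1/2$. ∎

**Proof of Theorem 4.2.** Take $q=1$ and $\theta=C_1/\sqrt H$, where $C_1\ge2$ is a large absolute constant. For large $H$ we have $\theta\le1/25$. By Lemma A.1, the loss (16) satisfies Assumptions 1 and 2 with $L=2$ and $\mu=2/\kappa$. Moreover $K\theta^2\ge C_1^2$.

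Let $l$ be the largest integer such that $l\le\log(1/\varepsilon)/(2\theta)$ and $2rM\le p$ for $J=l+1$. The hypotheses ensure $l\ge1$. By (10),
$$k_l\ge\min\{\varepsilon^{-c\sqrt H},\ cp/r\}. \tag{18}$$
We will show that, for an absolute $c_0>0$,
$$\Delta_{k_l}\ge c_0e^{-\theta l}\Delta_0\ge c_0\sqrt\varepsilon\,\Delta_0. \tag{19}$$
Choosing $\varepsilon_0<c_0^2$ then gives $N(\varepsilon)>k_l$, and (18) finishes the proof.

For $K=\infty$, inequality (19) follows from (3), (11) and (17).

For finite $K$, use the weights of Lemma A.3(b). The condition $\varepsilon\ge e^{-\sqrt K}$ gives
$$J\le2l\le\sqrt{KH}/C_1\le K/2.$$
Write $\|x\|_Q=\sqrt{2F(x)}$. For a fixed block, taking $K$ gradient steps is a linear map that does not increase $F$. It is therefore nonexpansive in $\|\cdot\|_Q$.

Suppose that the first $k\le k_l$ cycles select $b_0,\dots,b_{k-1}$. By Lemmas B.1 and A.3(b), $W_k=W^*+\mathcal E(\tilde x_k)$ with
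$$\|\tilde x_k-x_k\|_Q\le Ck\sqrt\theta\,2^{-K}\le C2^{J-K}\sqrt{w_J}\le C2^{-K/2}\sqrt{w_J}. \tag{20}$$
The middle inequality uses $k\le C(3/2)^J$, $w_J\ge\theta(4/7)^J$ and $\frac32\sqrt{7/4}<2$.

The gradients at $\tilde x_k$ and $x_k$ differ by at most $\sqrt2\,\|\tilde x_k-x_k\|_Q$. For large $K$, this is less than half the margin in (12). If $k<k_l$, the next cycle therefore selects $b_k$. By induction, (20) holds through time $k_l$.

At that time $\|x_{k_l}\|_Q\ge\lambda_l/\sqrt2\ge c\sqrt{w_J}$. For large $K$, it follows that $F(\tilde x_{k_l})\ge F(x_{k_l})/2$. Equations (3) and (11) now give (19). ∎

## Appendix D: Proof of Theorem 4.3

**Part (a).** We may restrict attention to indices with positive gaps. Split an SVD of $W_0-W^*$ into at most $\lceil s/r\rceil$ pieces of rank at most $r$. Their Frobenius norms sum to at most $R$. Thus $W_k-W^*$ is a sum of matrices of rank at most $r$ whose norms total at most
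$$R_k=R+\sum_{i<k}\|X_i\|_F.$$
Every $X$ of rank at most $r$ satisfies $\langle G_k,X\rangle\le\gamma_k\|X\|_F$. By convexity,
$$\Delta_k\le\langle G_k,W_k-W^*\rangle\le\gamma_kR_k. \tag{21}$$
For least squares, the middle expression equals $2\Delta_k$.

Set $\Gamma'=\Gamma/2$ for least squares and $\Gamma'=\Gamma$ otherwise. The second condition in (2) gives
$$\log\frac{R_{k+1}}{R_k}\le\frac{\|X_k\|_F}{R_k}\le\Gamma'\,\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}\le\Gamma'\log\frac{\Delta_k}{\Delta_{k+1}}.$$
With $e_k=\Delta_k/\Delta_0$, this yields $R_k\le Re_k^{-\Gamma'}$.

Put $\alpha=1+2\Gamma'$ and $\eta=\Delta_0/(2LR^2)$. The first condition in (2), together with (21), gives
$$e_{k+1}\le e_k(1-\eta e_k^\alpha).$$
Hence $e_{k+1}^{-\alpha}\ge e_k^{-\alpha}+\eta$, and so $e_k\le(1+\eta k)^{-1/\alpha}$. The last assertion of (a) follows from $\Delta_0\ge\frac\mu2\|W^*-W_0\|_F^2$.

**Part (b).** Each scheme does at least as well as the step $-P_r(G_k)/L$. Thus $D=D_k(X_k)\ge\gamma_k^2/(2L)$. It remains to bound $\|X_k\|_F$.

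For finite $K$, let $\tau_1,\dots,\tau_K$ be the lengths of the inner steps. The descent lemma gives $D\ge\frac L2\sum_i\tau_i^2$. The gradient map on the subspace contracts by the factor $1-1/\kappa$, so $\sum_{j\ge i}\tau_j\le\kappa\tau_i$. Therefore $(\sum_i\tau_i)^2\le2\kappa\sum_i\tau_i^2$. Combining this with Cauchy–Schwarz,
$$\|X_k\|_F^2\le\min\{K,2\kappa\}\sum_i\tau_i^2\le4HD/L.$$

For PESO-LoRA-R($\infty$), the flow preserves $A^\top A=BB^\top$, and strong convexity bounds $AB$. The factors are therefore bounded, so limit points exist and are stationary. For this scheme and for GaLore($\infty$), stationarity gives $\langle\nabla\ell(W_{k+1}),X_k\rangle=0$. Strong convexity then yields
$$\|X_k\|_F^2\le2D/\mu=2HD/L.$$

In all cases, $X_k$ is $\sqrt{8H}$-guarded. Since $1+2\sqrt{8H}\le7\sqrt H$, part (a) gives the first bound on $N(\varepsilon)$.

For the second bound, $\gamma_k^2\ge(r/p)\|G_k\|_F^2\ge2\mu(r/p)\Delta_k$. Hence $\Delta_{k+1}\le\big(1-r/(p\kappa)\big)\Delta_k$, which completes the proof. ∎
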